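# Input-to-State Stability of Adaptive Robust MPC without Excitation: Upper and Lower Bounds on the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained discrete-time systems that are linear up to an unknown linear combination of $d$ known features. Adaptive robust model predictive control (MPC) by uncertainty cancellation is known to be input-to-state stable (ISS) with respect to a compound disturbance. That disturbance contains the estimation error, which need not decay without excitation. We remove this error from the bound. Suppose that the uncertainty is matched, that the features are continuous at the origin with modulus $\omega$, and that a tube MPC problem with quadratic costs is initially feasible. Cancellation based on constrained least squares with forgetting then satisfies the constraints and is ISS with respect to the process noise alone. Up to a scaling of its argument, the gain is the $d$-fold iterate of $s\mapsto\max\{s,c\,\omega(s)\}$, where $c$ depends on neither $d$ nor the features. In the worst case over such systems, no causal controller can improve on this except in the constants. For $\alpha$-Hölder features, the optimal gain at small noise level $s$ is therefore of order $s^{\alpha^d}$. Our tube covers the diameter of the confidence set rather than its radius, and an example shows that this can be necessary. Unmatched uncertainty remains in the bound as an input. We remove it as well when every candidate model has a robustly safe, exponentially stabilizing feedback.

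## I. Introduction

A controller that learns during operation must respect its constraints while its model is still poor, and it should eventually stop paying for what it did not know at the start. Sinha, Harrison, Richards and Pavone [1] meet the first requirement for nominally linear systems with an unknown nonlinear term. They cancel the matched part of an estimate of this term and leave the remainder to a tube MPC. Their main results [1, Thms. 2 and 3] are recursive feasibility and input-to-state stability.

The input in their stability proof is the sum of the process noise, the unmatched uncertainty and the estimation error. The last term can persist. In §VI-A, their closed loop stays at a fixed distance from the origin although there is no noise and the uncertainty is matched. Persistent excitation would remove the error, but it conflicts with regulation.

In this work, we ask whether the estimation error can be removed from the ISS bound without excitation, and at what cost in gain. Noise can push the state to a place where the model is untested. The resulting error can push the state farther, to another such place. We show that a suitable estimator limits this escalation to $d$ rounds, and that $d$ rounds can be forced on any controller.

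### A. Related Work

*1) Adaptive Control.* The closest pointwise bounds without excitation are the convolution bounds of Miller and Shahab [2]–[4]. They give exponential stability, a linear noise gain and tolerance to drift for unconstrained plants whose features satisfy $\|\phi(x)\|\le H\|x\|$. The linear-gain case of our result is a constrained counterpart of theirs. Our lower bound shows that a linear gain is impossible in general for rougher features. In continuous time, deadzone-adapted high-gain feedback gives practical input-to-output stability [5].

We borrow several ideas. Exponentially weighted prediction errors, dwell times and linear dependence arguments over a continuum of models come from Morse's supervisory control of linear plants [6]. Updating a model when regulation fails is due to Karafyllis and Krstic [7]. Limiting the number of surprises by a dimension also underlies the eluder dimension [8]. Lower bounds that reveal one new direction per step appear in the work of Chen and Hazan on linear systems [9]. Ho [10] recently determined the exact minimax peak for a scalar linear system.

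*2) Robust Control.* As in [1], we optimize over the affine disturbance feedback policies of Goulart, Kerrigan and Maciejowski [11]. Our Lemma 1 is a quantitative form of their ISS argument.

*3) Adaptive Robust MPC.* Lorenzen, Cannon and Allgöwer [12] use a parameter set for safety and a separate point estimate for performance, a division that we adopt. They obtain a finite $\ell_2$ gain, which was extended to nonlinear systems in [13]. Köhler [14] proves cumulative bounds for Lipschitz dynamics with drifting parameters and soft state constraints. These are energy bounds, and they allow the initial parameter error to cause an excursion at an arbitrarily late time. Pointwise bounds for linear systems are given in [15] and [16]. They retain an estimation error term, which decays under excitation. To our knowledge, the dependence of the optimal ISS gain on the number and regularity of the features has not been determined before.

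### B. Contributions

We keep the controller architecture of [1] and change the point estimate.

- **Stability without the estimation error.** Theorem 2 bounds the state in terms of the noise, the unmatched uncertainty and a decaying initial term. It uses no excitation and no probabilistic model of the noise.
- **Optimality.** Theorem 4 shows that the $d$-fold iterate in this bound is unavoidable in the worst case, for every deterministic causal controller.
- **Unmatched uncertainty.** Theorem 3 removes the unmatched term too, given a safe, exponentially stabilizing feedback for each model.

Beyond the hypotheses of [1], we need features that are continuous at the origin, a noise set with the origin in its interior, positive definite quadratic costs, and a wider tube for the matched estimation error. The first and last requirements cannot be dropped in general (Remark 3 and Proposition 1). Under a margin condition on the terminal set, Corollary 1 recovers the entire feasible region of [1].

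### C. Organization

We state the problem in §II and collect the robust MPC tools in §III. The controller and its analysis are in §IV, and the estimator is in §V. We give examples and lower bounds in §VI and conclude in §VII.

## II. Problem Formulation

We consider the system

$$x(t+1)=Ax(t)+Bu(t)+f(x(t))+v(t),\tag{1}$$

with constraints $x(t)\in\mathcal X\subset\mathbb R^n$ and $u(t)\in\mathcal U\subset\mathbb R^m$. The matrices $A$ and $B$ are known, and $B$ has full column rank. The noise is an arbitrary sequence in a known set $\mathcal V$. The sets $\mathcal X,\mathcal U,\mathcal V$ are compact and convex and contain the origin. Moreover, $r_0\mathbb B\subseteq\mathcal V$ for some $r_0>0$, where $\mathbb B$ is the Euclidean unit ball. The stage cost is $h(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, scaled so that $Q\succeq I$.

**Assumption 1 (structure).** We have $f(x)=W\phi(x)$, where $W\in\mathbb R^{n\times d}$ is unknown. The known map $\phi:\mathbb R^n\to\mathbb R^d$ satisfies $\|\phi(x)\|\le1$ on $\mathcal X$ and is continuous at the origin.

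We do not assume $f(0)=0$. Throughout, $G^{\circ d}$ denotes the $d$-fold composition of $G$, and a maximum over the empty set is zero.

### A. Matched and Unmatched Uncertainty

Let $B^\dagger=(B^\top B)^{-1}B^\top$ and $\Pi=BB^\dagger$. We call $\Pi f$ the matched part of the uncertainty and $(I-\Pi)f$ its unmatched part. The uncertainty is *matched* if the latter vanishes on $\mathcal X$.

## III. Robust MPC Background

In this section we consider $x^+=Ax+Bu+\xi$ with $\xi\in\mathcal D(t)$ and $u\in\mathcal U(t)$. These sets are compact and convex, and they satisfy

$$\mathcal V\subseteq\mathcal D(t+1)\subseteq\mathcal D(t),\qquad \mathcal U(t)\subseteq\mathcal U(t+1)\subseteq\mathcal U .$$

### A. Receding Horizon Control

Given a state $x$ at time $t$, we optimize over policies $u_k=\bar u_k+\sum_{j<k}K_{kj}\xi_j$:

$$
\begin{aligned}
J(x,t)=\min_{\bar u_k,\,K_{kj}}\quad&\bar x_N^\top P\bar x_N+\sum_{k=0}^{N-1}h(\bar x_k,\bar u_k)\\
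\text{subject to}\quad&x_k\in\mathcal X,\ \ u_k\in\mathcal U(t)\ \ (0\le k<N),\quad x_N\in\mathcal O(t),\\
&\text{for all }\xi_0,\dots,\xi_{N-1}\in\mathcal D(t).
\end{aligned}\tag{2}
$$

Here $x_0=x$ and $x_{k+1}=Ax_k+Bu_k+\xi_k$, and $\bar x_k$ is the trajectory with zero disturbances. The problem is convex [11]. We write $u^\star(x,t)$ for the first input of a minimizer.

### B. Invariant Sets

Fix $K$ and $P\succ0$ such that $A_K=A-BK$ satisfies

$$A_K^\top PA_K-P\preceq-Q-K^\top RK.$$

The LQR solution is one choice. The terminal set $\mathcal O(t)$ consists of the states from which every trajectory of $x^+=A_Kx+\xi$, $\xi\in\mathcal D(t)$, remains in $\{x\in\mathcal X:-Kx\in\mathcal U(t)\}$. It is closed, convex, robustly invariant and nondecreasing in $t$.

If $\mathcal O(t)$ is nonempty, it contains the origin, because $A_K^kx\to0$. Invariance then gives $r_0\mathbb B\subseteq\mathcal O(t)$.

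### C. ISS Stability

We seek an ISS estimate in the sense of [17], of the form

$$\|x(t)\|\le\beta(s_0,t)+\gamma\Big(\max_{0\le k<t}\|v(k)\|\Big).\tag{3}$$

Here $s_0$ measures the initial condition, $\beta(s_0,t)\to0$ as $t\to\infty$, and $\beta(\cdot,t)$ and $\gamma$ are continuous, nondecreasing and zero at zero. We call $\gamma$ the *gain*.

**Lemma 1.** There are constants $c_0\ge1$ and $\rho\in(0,1)$, depending only on $A,B,Q,R,K,P,N,\mathcal X,\mathcal U,r_0$, with the following property. Suppose that (2) is feasible at $(x,t)$, and let $x^+=Ax+Bu^\star(x,t)+\xi$ with $\xi\in\mathcal D(t)$. Then (2) is feasible at $(x^+,t+1)$, and $V=\sqrt J$ satisfies

$$\|x\|\le V(x,t)\le c_0\|x\|,\qquad V(x^+,t+1)\le\rho V(x,t)+c_0\|\xi\|.\tag{4}$$

*Proof.* Since $r_0\mathbb B\subseteq\mathcal D(t)$, every feasible policy has $\bar u_k\in\mathcal U$ and $\|K_{kj}\|\le\operatorname{diam}(\mathcal U)/r_0$. Hence the minimum is attained and is at most a constant $\bar J$.

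The lower bound in (4) follows from $Q\succeq I$. If $\|x\|\le r_0$, then $x\in\mathcal O(t)$, so the policy $u_k=-Kx_k$ is feasible and $J\le x^\top Px$. Otherwise $J\le\bar J\|x\|^2/r_0^2$. This proves the upper bound.

Now append $u_N=-Kx_N$ to an optimal policy, substitute $\xi_0=\xi$, and discard $u_0$. By invariance of $\mathcal O(t)$ and monotonicity of the sets, the resulting policy is feasible at $(x^+,t+1)$. Its nominal trajectory is affine in $\xi$, and the linear part is bounded by a constant because the gains $K_{k0}$ are bounded. For $\xi=0$, the inequality for $P$ shows that its cost is at most $J(x,t)-\|x\|^2$. The square root of the cost is a norm of the nominal trajectory, so

$$V(x^+,t+1)\le\big(V(x,t)^2-\|x\|^2\big)^{1/2}+c'\|\xi\|$$

for a constant $c'$. Enlarge $c_0$ so that $c_0\ge\max\{2,c'\}$, and take $\rho=(1-c_0^{-2})^{1/2}$. ∎

## IV. Adaptive Robust MPC

We first state what we need from the learning algorithm. We then define the controller and analyze the closed loop.

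### A. Learning Desiderata

**Assumption 2 (confidence sets).** At time $t$ we know a compact convex set $\Theta(t)\subset\mathbb R^{n\times d}$, and $\Theta(t+1)\subseteq\Theta(t)$. With probability at least $1-\delta$, we have $W\in\Theta(t)$ for all $t$.

All statements in §IV and §V are made on this event. The sets need not shrink.

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and

$$\|(M-M')(\phi(x)-\phi(0))\|\le\omega(\|x\|)\quad\text{for all }M,M'\in\Theta(0),\ x\in\mathcal X.\tag{5}$$

Such a modulus exists by Assumption 1, since a bounded function that tends to zero at zero has a concave majorant with the same property. The controller does not need to know $\omega$. By concavity, $\omega(s)/s$ is nonincreasing, so $\theta\omega(s)\le\omega(\theta s)$ for $\theta\in[0,1]$.

Fix a forgetting factor $\lambda\in(\rho,1)$ and an initial estimate $\widehat W(0)\in\Theta(0)$. We treat the initial error in $f(0)$ as a noise sample at time $-1$, by setting

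$$x(-1)=0,\qquad v(-1)=(\widehat W(0)-W)\phi(0).$$

The discounted noise level is

$$\nu(t)=\Big(\sum_{k=-1}^{t-1}\lambda^{2(t-k)}\|v(k)\|^2\Big)^{1/2}.\tag{6}$$

Note that $\nu(t+1)\ge\lambda\nu(t)$.

**Assumption 3 (discounted fit).** The estimate $\widehat W(t)\in\Theta(t)$ satisfies

$$\lambda^{t-k}\|(W-\widehat W(t))\phi(x(k))\|\le\nu(t)\qquad\text{for }-1\le k<t.\tag{7}$$

This concerns only states that have already been visited. We show in §V that least squares with forgetting always satisfies it.

### B. Certainty Equivalent Cancellation

Following [1], we apply

$$u(t)=u^\star(x(t),t)-B^\dagger\widehat W(t)\phi(x(t)).\tag{8}$$

With the estimation error $e(t)=(W-\widehat W(t))\phi(x(t))$, the closed loop is $x^+=Ax+Bu^\star+\xi$, where

$$\xi(t)=v(t)+(I-\Pi)f(x(t))+\Pi e(t).\tag{9}$$

We choose nonincreasing compact convex sets $\mathcal F(t)=-\mathcal F(t)$ and $\mathcal D(t)\supseteq\mathcal V$ such that

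$$M\phi(x)\in\mathcal F(t),\qquad v+(M'-\Pi M)\phi(x)\in\mathcal D(t)\tag{10}$$

for all $M,M'\in\Theta(t)$, $x\in\mathcal X$ and $v\in\mathcal V$. In (2) we use this $\mathcal D(t)$ and $\mathcal U(t)=\mathcal U\ominus B^\dagger\mathcal F(t)$.

**Remark 1.** Write $M_i$ for the $i$-th row of $M$. Let $\mathcal F(t)$ and $\mathcal E(t)$ be the centered boxes with half-widths $\max\|M_i\|$ and $\max\|M_i-M_i'\|$ over $\Theta(t)$. Then $\mathcal D(t)=\mathcal V\oplus(I-\Pi)\mathcal F(t)\oplus\Pi\mathcal E(t)$ satisfies (10). The corresponding error box in [1] uses the radius of the confidence set, so ours can be twice as wide.

Two lemmas control the estimation error. The first is a quantitative form of the fact that $d+1$ vectors in $\mathbb R^d$ are linearly dependent.

**Lemma 2.** Let $\psi_0,\dots,\psi_d\in\mathbb R^d$, and let $\ell_0,\dots,\ell_d$ be linear functionals. Suppose that

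$$\ell_j(\psi_j)=\epsilon_j>0,\qquad|\ell_j(\psi_i)|\le g_i\ \ (i>j),\qquad|\ell_j(\psi_i)|\le\eta\ \ (i<j),$$

where $\eta,g_i\ge0$. Then

$$1\le\eta\sum_{j=0}^d\frac1{\epsilon_j}\prod_{i=j+1}^d\Big(1+\frac{g_i}{\epsilon_i}\Big).$$

*Proof.* Choose $\zeta_i$ with $\sum_i\zeta_i\psi_i=0$ and $\sum_i|\zeta_i|=1$. Let $S_j=\eta+\sum_{i>j}g_i|\zeta_i|$. Applying $\ell_j$ to the linear relation gives $\epsilon_j|\zeta_j|\le S_j$. Hence

$$S_{j-1}=S_j+g_j|\zeta_j|\le(1+g_j/\epsilon_j)S_j .$$

Since $S_d=\eta$, we obtain $|\zeta_j|\le(\eta/\epsilon_j)\prod_{i>j}(1+g_i/\epsilon_i)$. Now sum over $j$. ∎

The second lemma removes the estimation error from a stability bound. For use in §IV-D, it allows the controller to act on a slightly outdated estimate $\widehat W(p(t))$. For the law (8), we will take $p(t)=t$, $\tau=1$ and $\mathcal T=\mathbb N_{\ge0}$.

**Lemma 3.** Let Assumptions 1–3 hold, and let $x(t)\in\mathcal X$ for all $t$. Let $\mathcal T\subseteq\mathbb N_{\ge0}$ and $\tau\ge1$. Let $p(t)\ge0$ be integers with $t-\tau+1\le p(t)\le t$, such that $p(t)>k$ whenever $k\in\mathcal T$ and $k<t$. Put $e(t)=(W-\widehat W(p(t)))\phi(x(t))$. Suppose that, for all $t\ge0$,

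$$\|x(t)\|\le\max\Big\{b(t),\ \kappa\max_{k\in\mathcal T,\,k<t}\lambda^{t-k}\|e(k)\|\Big\},\tag{11}$$

where $\kappa>0$ and $b(t+1)\ge\lambda b(t)\ge0$. Then, with $C=16\kappa\lambda^{-\tau}$ and $G(s)=\max\{s,C\omega(s)\}$,

$$\|x(t)\|\le G^{\circ d}\big(\max\{b(t),C\nu(t)\}\big)\qquad\text{for all }t\ge0.$$

*Proof.* Fix a time $T$ and a number $a>\max\{b(T),C\nu(T)\}$. Write $\nu=\nu(T)$ and $L=2\lambda^{-\tau}$, so that $C=8\kappa L$. For $0\le k\le T$, define

$$\sigma(k)=\max\Big\{a,\ \kappa\max_{i\in\mathcal T,\,i<k}\lambda^{T-i}\|e(i)\|\Big\}.$$

By (11) and the growth condition on $b$,

$$\lambda^{T-i}\|x(i)\|\le\sigma(k)\qquad\text{for }-1\le i\le k\le T.\tag{12}$$

Since $G$ is continuous, it suffices to prove $\sigma(T)\le G^{\circ d}(a)$.

*Step 1: three estimates.* For $0\le k\le T$, let

$$E_k=W-\widehat W(p(k)),\qquad k'=p(k)-1,\qquad\psi_k=\lambda^{T-k}\big(\phi(x(k))-\phi(x(k'))\big).$$

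Since $k-\tau\le k'<k$, we have $\lambda^{T-k}\le\lambda^{-\tau}\lambda^{T-k'}$. By (7), every $i$ with $-1\le i<p(j)$ satisfies

$$\lambda^{T-i}\|E_j\phi(x(i))\|\le\lambda^{T-p(j)}\nu(p(j))\le\nu.\tag{13}$$

We claim that, for $0\le j,k\le T$,

$$\|E_j\psi_k\|\le L\,\omega(\sigma(k)),\tag{14}$$

$$\|E_j\psi_k\|\le L\nu\quad\text{if }k\in\mathcal T\text{ and }k<j,\tag{15}$$

$$\|E_k\psi_k\|\ge\lambda^{T-k}\|e(k)\|-L\nu.\tag{16}$$

For (14), subtract $\phi(0)$ from both terms of $\psi_k$. Then (5), concavity and (12) give

$$\|E_j\psi_k\|\le\lambda^{T-k}\omega(\|x(k)\|)+\lambda^{-\tau}\lambda^{T-k'}\omega(\|x(k')\|)\le(1+\lambda^{-\tau})\,\omega(\sigma(k)).$$

For (15), apply (13) to $k$ and $k'$, which are both smaller than $p(j)$. For (16), apply (13) with $j=k$ and $i=k'$.

*Step 2: a chain of $d+1$ large errors.* Let $a_j=G^{\circ j}(a)$, and suppose that $\sigma(T)>a_d$. Starting from $t_{d+1}=T$, we construct times $t_d>\dots>t_0$ in $\mathcal T$. Write $\sigma_j=\sigma(t_j)$.

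Suppose that $\sigma_{j+1}>a_j$, which holds for $j=d$. Since $a_j\ge a$, there is $t_j\in\mathcal T$ with $t_j<t_{j+1}$ and

$$\sigma_{j+1}=\kappa\lambda^{T-t_j}\|e(t_j)\|.$$

Put $\epsilon_j=\|E_{t_j}\psi_{t_j}\|$. From (14), (16) and $\sigma_{j+1}>a>8\kappa L\nu$, we get

$$\frac{\sigma_{j+1}}{2\kappa}\le\epsilon_j\le L\,\omega(\sigma_j).\tag{17}$$

Thus $G(\sigma_j)\ge\sigma_{j+1}>a_j$. If $j\ge1$, monotonicity of $G$ gives $\sigma_j>a_{j-1}$, and the construction continues.

*Step 3: the chain cannot exist.* Apply Lemma 2 to the vectors $\psi_{t_j}$ and the functionals

$$\ell_j(\psi)=\epsilon_j^{-1}\langle E_{t_j}\psi_{t_j},E_{t_j}\psi\rangle.$$

By (14) and (15), we may take $g_i=L\omega(\sigma_i)$ and $\eta=L\nu$. By (17), $1+g_i/\epsilon_i\le2g_i/\epsilon_i\le4\kappa L\omega(\sigma_i)/\sigma_{i+1}$. Therefore

$$
1\le\sum_{j=0}^d\frac{2\kappa L\nu}{\sigma_{j+1}}\prod_{i=j+1}^d\frac{4\kappa L\,\omega(\sigma_i)}{\sigma_{i+1}}
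=\frac{2\kappa L\nu}{\sigma_{d+1}}\sum_{j=0}^d\prod_{i=j+1}^d\frac{4\kappa L\,\omega(\sigma_i)}{\sigma_i}.
$$

For $i\ge1$ we have $\sigma_i>a_{i-1}$, and $\omega(s)/s$ is nonincreasing. Hence

$$\frac{4\kappa L\,\omega(\sigma_i)}{\sigma_i}\le\frac{C\omega(a_{i-1})}{2a_{i-1}}\le\frac{a_i}{2a_{i-1}}.$$

The products telescope, so the last sum is at most $\sum_j2^{j-d}a_d/a_j\le2a_d/a$. We conclude that

$$1\le\frac{4\kappa L\nu}{a}\cdot\frac{a_d}{\sigma_{d+1}}<1,$$

which is a contradiction. ∎

### C. Stability

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\widehat W(t)\in\Theta(t)$. If (2) is feasible at $t=0$, then under (8) it is feasible at every time, and $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$ for all $t$.

*Proof.* Suppose that (2) is feasible at time $t$. Then $x(t)\in\mathcal X$ and $u^\star\in\mathcal U(t)$. By (10), $u(t)\in\mathcal U$ and $\xi(t)\in\mathcal D(t)$. Lemma 1 gives feasibility at time $t+1$. ∎

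This is the argument of [1, Thm. 2]. Our main result strengthens the stability guarantee.

**Theorem 2.** Let Assumptions 1–3 hold, and let (2) be feasible at $t=0$. Define

$$c=\frac{32c_0}{\lambda(\lambda-\rho)},\qquad G(s)=\max\{s,c\,\omega(s)\},\qquad\mu(t)=\max_{0\le k<t}\lambda^{t-k}\|(I-\Pi)f(x(k))\|.$$

Then, for every noise sequence in $\mathcal V$ and all $t\ge0$, the closed loop (1), (8) satisfies

$$\|x(t)\|\le G^{\circ d}\Big(c\,\big[\lambda^t\|x(0)\|+\nu(t)+\mu(t)\big]\Big).\tag{18}$$

In particular, if the uncertainty is matched, then (3) holds with $s_0=\|x(0)\|+\|(\widehat W(0)-W)\phi(0)\|$ and

$$\beta(s,t)=G^{\circ d}(c\lambda^ts),\qquad\gamma(s)=G^{\circ d}\big(cs/\sqrt{1-\lambda^2}\big).$$

In that case, $v(t)\to0$ implies $x(t)\to0$.

*Proof.* By Theorem 1, we may iterate (4). With $c_1=c_0/(\lambda-\rho)$, this gives

$$
\|x(t)\|\le c_0\rho^t\|x(0)\|+c_0\sum_{k=0}^{t-1}\rho^{t-1-k}\|\xi(k)\|
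\le c_1\lambda^t\|x(0)\|+c_1\max_{0\le k<t}\lambda^{t-k}\|\xi(k)\|.\tag{19}
$$

By (9), condition (11) holds with $p(t)=t$, $\tau=1$, $\mathcal T=\mathbb N_{\ge0}$, $\kappa=2c_1$ and

$$b(t)=2c_1\big[\lambda^t\|x(0)\|+\nu(t)+\mu(t)\big].$$

Each term of $b$ has the required growth property, and $C=c$. Lemma 3 now gives (18).

For matched uncertainty, $\mu=0$. By (6),

$$\nu(t)\le\lambda^t\|v(-1)\|+(1-\lambda^2)^{-1/2}\max_{0\le k<t}\|v(k)\|.$$

The ratio $G^{\circ d}(s)/s$ is nonincreasing, so $G^{\circ d}$ is subadditive, and (3) follows. Finally, $v(t)\to0$ implies $\nu(t)\to0$. ∎

**Remark 2.** Inequality (19) is ISS with respect to the compound disturbance, which is the conclusion of [1, Thm. 3]. It remains valid alongside (18). The constant $c$ does not depend on $d$, $\phi$ or $\Theta$. Two cases of (18) are explicit:

- If $\omega(s)=Hs$, then $G^{\circ d}(s)=\max\{1,cH\}^d\,s$.
- If $\omega(s)=Hs^\alpha$ with $0<\alpha<1$, then $G^{\circ d}(s)\le\max\{s,\ \max\{1,cH\}^{1/(1-\alpha)}s^{\alpha^d}\}$.

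The wider tube may make (2) infeasible at some states where the problem of [1] is feasible. A finite start-up phase repairs this when the terminal set has a margin. Let $\mathcal R=\bigcup_{k\ge1}\bigoplus_{i=0}^{k-1}A_K^i\mathcal D(0)$.

**Corollary 1.** Let Assumptions 1 and 2 hold, and use the estimator (20) of §V. Take $N$, $K$ and $\widehat W(0)$ as in [1], and let $\Theta(0)$ be the closed convex hull of $\widehat W(0)$ and the initial confidence set for $W$ used there. Suppose that $\mathcal R\oplus\varepsilon\mathbb B\subseteq\mathcal O(0)$ for some $\varepsilon>0$. Then, from every state at which the MPC problem of [1] is initially feasible, the constraints and (18) can both be guaranteed, with a larger $c$ that also depends on $\varepsilon$.

*Proof.* If $x(0)\in\mathcal O(0)$, apply Theorems 1 and 2. Otherwise $\|x(0)\|>r_0$. Freeze the estimate in (8) at $\widehat W(0)$. In place of $u^\star$, apply the feasible policy of [1] for $N$ steps, followed by $-Kx$. The robust constraints and invariant terminal set of that problem guarantee that this is safe.

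By (10), the compound disturbance lies in $\mathcal D(0)$, so $x(N+k)\in A_K^k\mathcal X\oplus\mathcal R$. Hence $x(T_0)\in\mathcal O(0)$ at a time $T_0$ that does not depend on the trajectory. At that time, start the controller (8) afresh from $\widehat W(0)$ and $\Theta(0)$.

For $t\le T_0$, we have $\|x(t)\|\le\operatorname{diam}(\mathcal X)\|x(0)\|/r_0$. After $T_0$, the restarted versions of $\nu$ and $\mu$ are at most $\lambda^{-T_0}\nu(t)$ and $\mu(t)$. Theorem 2 therefore gives (18), with $c$ multiplied by $\lambda^{-T_0}\max\{1,\operatorname{diam}(\mathcal X)/r_0\}$. ∎

### D. Model-Dependent Policies for Unmatched Uncertainty

Cancellation alone cannot remove $\mu$ from (18), as we show in §VI-C. We can remove it when each candidate model comes with its own safe stabilizing feedback.

**Assumption 4.** There are a set $\mathcal S\subseteq\mathcal X$, constants $c_0\ge1$ and $\rho\in(0,1)$, and, for each $M\in\Theta(0)$, maps $\pi_M:\mathcal S\to\mathcal U$ and $V_M:\mathcal S\to\mathbb R$ with the following property. For all $x\in\mathcal S$, $M'\in\Theta(0)$ and $v\in\mathcal V$, the state $x^+=Ax+B\pi_M(x)+M'\phi(x)+v$ lies in $\mathcal S$, and

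$$\|x\|\le V_M(x)\le c_0\|x\|,\qquad V_M(x^+)\le\rho V_M(x)+c_0\|v+(M'-M)\phi(x)\|.$$

We require neither a common Lyapunov function nor continuity in $M$. For these constants, choose $\lambda\in(\rho,1)$, $\theta>0$ and an integer $\tau\ge1$ such that

$$\rho_1:=\rho+c_0\theta<\lambda,\qquad c_0\rho_1^\tau\le\lambda^\tau.$$

The controller starts with $p(0)=0$ and acts as follows at time $t$:

1. Apply $u(t)=\pi_M(x(t))$ with $M=\widehat W(p(t))$.
2. Observe the residual $r(t)=x(t+1)-Ax(t)-Bu(t)-M\phi(x(t))$. Put $t$ in $\mathcal T$ if $\|r(t)\|>\theta\|x(t)\|$.
3. Set $p(t+1)=t+1$ if $t\in\mathcal T$ or $t+1-p(t)=\tau$. Otherwise set $p(t+1)=p(t)$.

**Theorem 3.** Let Assumptions 1–4 hold, and let $x(0)\in\mathcal S$. Then this controller satisfies the constraints at all times, and

$$\|x(t)\|\le G^{\circ d}\big(c\,[\lambda^t\|x(0)\|+\nu(t)]\big),\qquad G(s)=\max\{s,c\,\omega(s)\},$$

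where $c$ depends only on $c_0,\lambda,\theta,\tau$.

*Proof.* Safety follows from the invariance of $\mathcal S$. At a time outside $\mathcal T$, the function $V_M$ of the model in use contracts by the factor $\rho_1$. Over $i\le\tau$ such steps with the same model, the norm of the state is multiplied by at most $c_0\rho_1^i$. This factor is at most $c_0\lambda^i$, and it is at most $\lambda^\tau$ when $i=\tau$.

Let $t'\le t$ be the last time with $t'=0$ or $t'-1\in\mathcal T$. Between $t'$ and $t$, the model is refreshed exactly every $\tau$ steps. Hence $\|x(t)\|\le c_0\lambda^{t-t'}\|x(t')\|$. For $k\in\mathcal T$, we have

$$\|x(k+1)\|\le c_0\|x(k)\|+c_0\|r(k)\|\le c_0(1+1/\theta)\|r(k)\|.$$

With $c_2=c_0^2(1+1/\theta)/\lambda$, these bounds give

$$\|x(t)\|\le c_2\max\Big\{\lambda^t\|x(0)\|,\ \max_{k\in\mathcal T,\,k<t}\lambda^{t-k}\|r(k)\|\Big\}.$$

Since $r(k)=v(k)+e(k)$, with $e$ as in Lemma 3, condition (11) holds for $\kappa=2c_2$ and $b(t)=2c_2[\lambda^t\|x(0)\|+\nu(t)]$. Step 3 of the controller enforces the conditions on $p$. Apply Lemma 3. ∎

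## V. Adaptation Laws and Learning Algorithms

### A. Confidence Sets

A fixed prior set satisfies Assumption 2 with $\delta=0$, and so do the feasible sets of set-membership estimation. We may also take running intersections of confidence ellipsoids that are valid at all times, such as the Bayesian regression ellipsoids used in [1]. These ellipsoids need not be nested themselves.

### B. Least Squares with Forgetting

Let $y(k)=x(k+1)-Ax(k)-Bu(k)$ for $k\ge0$, and let $y(-1)=\widehat W(0)\phi(0)$. Then $y(k)=W\phi(x(k))+v(k)$ for all $k\ge-1$. For $t\ge1$, choose any

$$\widehat W(t)\in\operatorname*{arg\,min}_{M\in\Theta(t)}\ \sum_{k=-1}^{t-1}\lambda^{2(t-k)}\|y(k)-M\phi(x(k))\|^2.\tag{20}$$

Up to a constant, the objective is determined by a $d\times d$ matrix and an $n\times d$ matrix, both of which can be updated recursively.

**Lemma 4.** The estimator (20) satisfies Assumption 3 for every noise sequence.

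*Proof.* For $t=0$, (7) holds by the definition of $v(-1)$. For $t\ge1$, put $E=W-\widehat W(t)$ and $\phi_k=\phi(x(k))$. Since $\Theta(t)$ is convex and contains $W$, first-order optimality gives

$$\sum_k\lambda^{2(t-k)}\langle E\phi_k+v(k),E\phi_k\rangle\le0.$$

By the Cauchy–Schwarz inequality, $\sum_k\lambda^{2(t-k)}\|E\phi_k\|^2\le\nu(t)^2$. This implies (7). ∎

Forgetting also covers slowly changing environments, which [1] leaves for future work.

**Corollary 2.** Let the weights vary in time, with $W(t)\in\Theta(t)$ and $\|W(t+1)-W(t)\|\le\Delta$, and define $v(-1)$ using $W(0)$. With the estimator (20), Theorem 1 still holds. So does (18), after adding $c'\Delta$ inside the square brackets, where $c'$ depends only on $\lambda$.

*Proof.* Theorem 1 and (19) use only $W(t)\in\Theta(t)$. Fix $T$, and rewrite the dynamics up to time $T$ with the constant matrix $W(T)$, which lies in $\Theta(k)$ for all $k\le T$. This changes each of $v(k)$ and $(I-\Pi)f(x(k))$ by at most $(T-k)\Delta$. The proofs of Lemmas 3 and 4 at time $T$ use no later data and do not require $v(k)\in\mathcal V$. Hence (18) holds at time $T$ for the rewritten system, and we may take $c'=2(\sum_{j\ge1}j^2\lambda^{2j})^{1/2}$. ∎

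## VI. Examples and Lower Bounds

In this section, a *causal controller* is any deterministic rule that selects $u(t)$ from $x(0),\dots,x(t)$. It may use all problem data except $W$ and $v$.

### A. A Scalar Benchmark

Consider $x^+=u+w+v$ with $\phi\equiv1$, $w\in[-1,1]$, $\mathcal V=\mathcal U=[-2,2]$, $\mathcal X=[-X,X]$ and $x(0)=0$.

The controller of [1] with its set-membership estimator is feasible for $X\ge3$. If $w=1$ and $v\equiv0$, no parameter is ever excluded. The Chebyshev center then stays at zero, $u\equiv0$, and $x(t)=1$ for all $t\ge1$. That closed loop is therefore not ISS with respect to $v$.

Our controller uses $\mathcal D=[-4,4]$. It is feasible for $X\ge4$, and Theorem 2 then applies with $\omega=0$. The larger threshold is necessary.

**Proposition 1.** If $X<4$, no causal controller both satisfies the state constraint for all admissible $w$ and $v$ and achieves $x(t)\to0$ whenever $v\equiv0$.

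*Proof.* For $w=1$ and $v\equiv0$, convergence forces $u(t)\to-1$. The pair $w=-1$, $v\equiv2$ produces the same data. In this second case, change $v(T)$ to $-2$. Then $x(T+1)=u(T)-3$, which is below $-X$ for large $T$. ∎

### B. Matched Uncertainty: Optimality of the Gain

The next theorem applies even to controllers that ignore the constraints. Part (i) permits an arbitrary decaying transient, so an initial probing phase does not help. Part (ii) shows that the Hölder exponent is not a consequence of measuring regularity only at the origin.

**Theorem 4.** Let $d\ge1$.

(i) Let $\omega_0:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\omega_0(0)=0$ and $\omega_0(1)=1$. There is a system with $n=3$, $m=1$, matched uncertainty and $d$ continuous features to which Theorem 2 applies, with $\omega=2\omega_0$ and an absolute constant $c$, and which has the following property. Suppose that a causal controller achieves

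$$\|x(t)\|\le\beta(t)+\gamma\Big(\sup_k\|v(k)\|\Big)$$

from $x(0)=0$, for all admissible $W$ and $v$, where $\beta(t)\to0$. Then $\gamma(s)\ge\omega_0^{\circ d}(s)$ for all $s\in(0,1]$.

(ii) Let $0<\alpha<1$. There are a constant $c'>0$ and a system with matched uncertainty to which Theorem 2 applies, whose $d$ features are $\alpha$-Hölder on all of $\mathbb R^n$ and vanish at zero, with the following property. For every causal controller and every $s\in(0,1]$, some admissible $W$ and $v$ with $\sup_k\|v(k)\|\le s$ drive the state from $x(0)=0$ to $\|x(d+1)\|\ge c's^{\alpha^d}$.

*Proof of (i).* Write $x=(z,x_3)$ with $z\in\mathbb R^2$. Take $A=0$, $B=(0,0,1)^\top$ and $W=Bw^\top$ with $w\in[-1,1]^d$. Choose distinct unit vectors $q_1,\dots,q_d\in\mathbb R^2$ and a continuous partition of unity $\chi_1,\dots,\chi_d$ on the circle with $\chi_j(q_j)=1$. Define $\phi(x)=0$ if $z=0$, and otherwise

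$$\phi_j(x)=\chi_j\big(z/\|z\|\big)\min\big\{\omega_0(\|x\|),\ \omega_0^{\circ d}(\|z\|)\big\}.$$

These features are continuous, and $\|\phi(x)\|_1\le\omega_0(\|x\|)\le1$. Thus (5) holds with $\omega=2\omega_0$. Take

$$\mathcal V=\mathbb B,\quad\mathcal X=\mathcal D=3\mathbb B,\quad\mathcal U=[-1,1],\quad\mathcal F=B[-1,1],$$

together with $K=0$, $Q=P=I$, $R=1$, $N=1$ and $\lambda=(1+\rho)/2$. Then (2) is feasible on $\mathcal X$, and $c$ depends on neither $d$ nor $\omega_0$.

Fix $s\in(0,1]$ and $T\ge0$, and let $s_j=\omega_0^{\circ j}(s)$. This sequence is nondecreasing, because $\omega_0(s)\ge s$ on $[0,1]$. Apply $v(T+j-1)=(sq_j,0)$ for $j=1,\dots,d$, and no noise at other times. Then the features vanish up to time $T$, and $z(T+j)=sq_j$. Consequently,

$$x_3(T+j+1)=u(T+j)+w_j\min\{\omega_0(\|x(T+j)\|),\,s_d\}.$$

The input $u(T+j)$ depends only on $w_1,\dots,w_{j-1}$. We may therefore choose $w_j\in\{-1,1\}$ successively so that $w_ju(T+j)\ge0$. With this choice, $\|x(T+j)\|\ge s_{j-1}$ implies $\|x(T+j+1)\|\ge s_j$.

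Since $\|x(T+1)\|\ge s$, we obtain $s_d\le\beta(T+d+1)+\gamma(s)$. Let $T\to\infty$.

*Proof of (ii).* Choose an even integer $b$ with $b^\alpha\ge2$ and $b^{1-\alpha}\ge3$. We use the classical Takagi-type function

$$\vartheta(y)=\sum_{k\ge0}b^{-\alpha k}\operatorname{dist}(b^ky,\mathbb Z).$$

It takes values in $[0,1]$ and vanishes at zero. It is $\alpha$-Hölder because $\sum_kb^{-\alpha k}\min\{1,b^kr\}=O(r^\alpha)$.

We first bound its oscillation from below. Given a closed interval of length $r\le1$, choose $k\ge0$ with $b^{-k}\le r<b^{1-k}$. The interval contains two consecutive multiples of $b^{-k}/2$. At both points, the terms of index greater than $k$ vanish. The $k$-th term differs between them by $b^{-\alpha k}/2$, and the earlier terms differ in total by at most

$$\frac{b^{-k}}2\sum_{i<k}b^{(1-\alpha)i}\le\frac{b^{-\alpha k}}4.$$

Hence $\vartheta$ oscillates by at least $(r/b)^\alpha/4$ on the interval.

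Take $n=m=d$, $A=0$, $B=I$, $\mathcal V=\mathbb B$, $\Theta(0)=\{\|W\|_F\le\sqrt d\}$ and $\phi_i(x)=\vartheta(x_i)/\sqrt d$. Theorem 2 applies when $\mathcal X$ and $\mathcal U$ are large balls.

Let $S$ be a proper subspace of $\mathbb R^d$. A unit vector $q\perp S$ has a coordinate of size at least $1/\sqrt d$. Along that coordinate, $q^\top\phi$ oscillates by at least $(r/b)^\alpha/(4d)$ in any closed ball of radius $r\le1$. Every such ball therefore contains a point $x$ with

$$\operatorname{dist}(\phi(x),S)\ge c_3r^\alpha,\qquad c_3=1/(8db^\alpha).\tag{21}$$

Put $s_0=s$ and $s_j=c_3s_{j-1}^\alpha$, and let $v(t)=0$ for $t\ge1$. The choice of $v(0)$ places $x(1)$ anywhere in a ball of radius $s_0$.

For $1\le j\le d$, suppose that $x(j)$ can be placed anywhere in a ball of radius $s_{j-1}$. Let $S_{j-1}$ be the span of $\phi(x(1)),\dots,\phi(x(j-1))$. By (21), we can place $x(j)$ so that the component of $\phi(x(j))$ orthogonal to $S_{j-1}$ has length at least $s_j$. Let $q_j$ be the unit direction of this component. The vector $Wq_j$ has not influenced the data so far, so it does not affect $u(j)$. By choosing it in $\mathbb B$, we can place $x(j+1)$ anywhere in a ball of radius $s_j$.

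The vectors $q_j$ are orthonormal, so the resulting $W$ belongs to $\Theta(0)$. The last ball contains a point of norm at least $s_d\ge c_3^{1/(1-\alpha)}s^{\alpha^d}$. ∎

A controller that knows $W$ achieves $x(t+1)=v(t)$ in both systems, so the loss is entirely due to learning. For $\omega_0(s)=\min\{1,s^\alpha\}$, Theorems 2 and 4(i) determine the optimal gain as $s^{\alpha^d}$ on $(0,1]$, up to a factor that depends only on $\alpha$. For $\omega_0(s)=\min\{1,Hs\}$ with $H\ge1$, they place its slope at small noise between $H^d$ and $(c''H)^d$, for an absolute constant $c''$.

**Remark 3.** The construction in (i) also works with the discontinuous choice $\omega_0(s)=1$ for $s>0$ and $\omega_0(0)=0$. It then gives $\gamma(s)\ge1$ for every $s\in(0,1]$. Hence continuity at the origin cannot be dropped from Assumption 1.

### C. An Example with Unmatched Uncertainty

Consider

$$x_1^+=x_2+w\operatorname{sat}(x_1)+v_1,\qquad x_2^+=u+v_2,$$

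where $\operatorname{sat}$ is the unit saturation, $|w|\le\bar w$ and $\|v\|_\infty\le1$. Nothing can be cancelled. With $Q=I$, the LQR terminal cost and inactive constraints, the law (8) gives $u=0$. For $w>1$, the noise-free closed loop then has the equilibrium $(w,0)$.

For a model $\hat w$, define

$$\zeta=x_2+\hat w\operatorname{sat}(x_1),\qquad\pi_{\hat w}(x)=-\hat w\operatorname{sat}(\zeta),\qquad V_{\hat w}(x)=(1+\bar w)(|x_1|+2|\zeta|).$$

In terms of the residual $r$, we have $x_1^+=\zeta+r_1$ and $|\zeta^+|\le(1+\bar w)\|r\|$. The box $\mathcal S=\{|x_1|\le2\bar w+2,\ |x_2|\le\bar w+1\}$ is robustly invariant, and $|u|\le\bar w$. If the constraints admit these states and inputs, Assumption 4 holds with $\rho=1/2$. Theorem 3 then gives ISS with respect to $v$ alone, for any $\bar w$.

## VII. Discussion and Conclusions

The estimation error in the stability guarantee for uncertainty cancellation can be removed without excitation. It suffices that the estimate stays in the confidence set and explains recent data to within the discounted noise level. The cost is one composition with the modulus of continuity per feature, and in the worst case no controller avoids it. This gives a closed-loop reason to prefer few, smooth features.

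The results have limits. The bound (18) is most informative for small noise, and (19) can be better when the noise is large or the confidence sets have shrunk. The lower bounds concern worst-case systems and noise sequences, so particular features or random noise may permit smaller gains. We do not claim that the parameters converge, and Theorem 3 takes the family of safe feedbacks as given. We also assume exact state measurements. The optimal gain under measurement noise remains to be determined.
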